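# Average Case Analysis in finite dimension: optimal rates among all gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the spectral density of a random convex quadratic behaves like $\lambda^\xi$ near $0$, the best average case rate of a first order method with predetermined coefficients is $t^{-2(\xi+2)}$ [Cun21; Cun+22]. We determine the best rate among all adaptive, randomized methods that query gradients, jointly in the number of queries $t$ and the dimension $d$, for Hessians with independent eigenvalues and uniformly random eigenvectors.

For $\xi<-1/2$ the rate remains $t^{-2(\xi+2)}$ until $t$ is proportional to $d$. For $\xi>-1/2$ it is $t^{-2(\xi+2)}\exp\big(-\Theta((t^{2\xi+2}/d)^{1/(2\xi+1)})\big)$ on the same range. This gives the average case query complexity up to constant factors, for every accuracy and dimension. At $\xi=-1/2$ it is determined up to a polylogarithmic factor in $d$.

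## 1 Introduction

Average case analysis measures an algorithm against a distribution of inputs. For quadratic minimization, [PS20] expressed the expected error of a first order method as an integral of a polynomial against the *expected spectral distribution* (e.s.d.) of the Hessian.

[Cun21], published as [Cun+22], has shown that in the convex case the rates depend only on the edges of this distribution. For a density of order $\lambda^\xi$ near $0$, the optimal rates are $t^{-2(\xi+2)}$ for the function value and $t^{-2(\xi+3)}$ for the squared gradient norm. The Generalized Chebyshev Method (GCM) attains them [Cun21, Theorem 8].

That theorem compares the GCM with *oblivious* methods, which stay in the span of past gradients and fix their coefficients beforehand. Their expected error does not depend on the dimension. An adaptive method can exploit the discreteness of the spectrum, and a randomized one can leave the span. So the theorem does not give the average case complexity of the problem itself.

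[BK01; BH17] have related the superlinear convergence of conjugate gradient to the eigenvalue distribution. [VY24] has proved tight rates for conjugate gradient and other classical methods under power law conditions, and has estimated heuristically where the power law regime ends. These results concern particular methods.

For arbitrary randomized methods, [Che+24] has reduced adaptive queries to block Krylov iterations when $t^2<d$. The worst case bounds of [Sim18; DEM26; Sha26] also need a dimension polynomially larger than $t$. [Bra+20] reaches $t$ nearly linear in $d$ for the Wishart ensemble, whose edge exponent is $-1/2$, through an exact formula for its posterior.

We work in a model used in the experiments of [Cun21; Cun+22], where the eigenvalues are sampled independently and the matrix is then rotated at random. We prove matching upper and lower bounds for every $\xi>-1$. The lower bound holds for all methods and, when $\xi\ne-1/2$, for $t$ up to a constant fraction of $d$. As a result, the GCM is optimal among all methods on this whole range if $\xi<-1/2$. If $\xi>-1/2$, it is optimal exactly as long as $t=O(d^{1/(2\xi+2)})$.

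**Organization** Section 2 defines the model and Section 3 gives the upper bound. Section 4 states the main theorem and its consequences. The proofs are in the appendices.

## 2 Average-Case Analysis

Let $\nu$ be a probability measure on $(0,L]$. We consider the problem

$$\min_{x\in\mathbb R^d}\ f(x)=\tfrac12(x-x^\star)^\top H(x-x^\star),\qquad H=U\operatorname{diag}(\lambda_1,\dots,\lambda_d)U^\top. \tag{OPT}$$

Here $\lambda_i\sim\nu$, the matrix $U$ is Haar orthogonal, $x^\star\sim\mathcal N(0,I/d)$, and all are independent. The e.s.d. is $\nu$ in every dimension.

**Assumption 1.** *There are $\xi>-1$ and $\lambda_0\in(0,L]$ such that, on $(0,\lambda_0]$, the measure $\nu$ has a density between two positive multiples of $\lambda^\xi$.*

This is weaker than Assumption 1 of [Cun21], since nothing is required in the bulk or at the right edge.

**Definition 1.** *A $t$-query method chooses $t$ points one after another, receives $\nabla f$ at each, and outputs some $\hat x\in\mathbb R^d$. Its choices are arbitrary measurable functions of past answers and of a random seed, and may depend on $\nu,d,t$. For $l\in\{1,2\}$ we set*

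$$\mathcal E_l(t,d)=\inf_{t\text{-query methods}}\ \mathbb E\big[(\hat x-x^\star)^\top H^l(\hat x-x^\star)\big].$$

Metric $l=1$ is twice the function value gap, and $l=2$ is the squared gradient norm. Throughout, we write

$$\gamma=2\xi+1,\qquad \beta=2(\xi+l+1),\qquad K=\begin{cases}(t^{\gamma+1}/d)^{1/\gamma}&\text{if }\gamma>0,\\ 0&\text{if }\gamma\le0.\end{cases}$$

**Remark 1.** The values $f(x)-f(0)=\frac12\langle x,\nabla f(x)+\nabla f(0)\rangle$ can be computed from gradients. The gap $f(0)-\min f$ is not given to the method.

**Remark 2.** For adaptive methods the e.s.d. alone cannot give a lower bound. The matrix $H=\lambda I$ with $\lambda\sim\nu$ has e.s.d. $\nu$, and two queries solve the problem. This is why we fix an ensemble.

## 3 Optimization methods

A polynomial $P$ is *residual* if $P(0)=1$. An oblivious method started at $0$ satisfies $x_t-x^\star=-P_t(H)x^\star$ for a deterministic residual polynomial $P_t$ of degree at most $t$. Its error is $\int P_t^2\lambda^l\,d\nu$, whatever the dimension [PS20].

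Let $b=Hx^\star$. With $t$ queries one obtains $b,Hb,\dots,H^{t-1}b$, and can therefore minimize metric $l$ over $\operatorname{span}\{b,\dots,H^{t-2}b\}$. This is conjugate gradient [HS52] for $l=1$ and conjugate residual for $l=2$. We call it the *Krylov method*. On each instance it is at least as good as every residual polynomial of degree at most $t-1$.

**Proposition 3.1.** *Under Assumption 1, for $1\le t\le d$, the Krylov method has expected error at most $Ct^{-\beta}e^{-cK}$. Here $c,C>0$ depend only on $\nu$. The bound $Ct^{-\beta}$ is also attained by a deterministic residual polynomial.*

## 4 Average Case Rates in Finite Dimension

Our main result is that no method improves on Proposition 3.1, except in the constants.

**Theorem 1.** *Let $\nu$ follow Assumption 1 and let $l\in\{1,2\}$. There are $c,C>0$, depending only on $\nu$, such that*

$$c\,t^{-2(\xi+l+1)}e^{-CK}\ \le\ \mathcal E_l(t,d)\ \le\ C\,t^{-2(\xi+l+1)}e^{-cK}. \tag{1}$$

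*This holds for $1\le t\le cd$ if $\xi\ne-1/2$, and for $1\le t\le cd/\log^9(2d)$ if $\xi=-1/2$.*

Taking $d$ large for each $t$ recovers the optimal oblivious rates of [Cun21, Theorem 8]. In the range of Theorem 1, the best oblivious method is within a bounded factor of the best method if and only if $K$ is bounded.

| $\xi$ | Oblivious methods | All methods | Range |
|---|---|---|---|
| $-3/4$ | $t^{-5/2}$ | $t^{-5/2}$ | $t\le cd$ |
| $-1/2$ | $t^{-3}$ | $t^{-3}$ | $t\le cd/\log^9(2d)$ |
| $0$ | $t^{-4}$ | $t^{-4}e^{-\Theta(t^2/d)}$ | $t\le cd$ |
| $1/2$ | $t^{-5}$ | $t^{-5}e^{-\Theta(\sqrt{t^3/d})}$ | $t\le cd$ |

Table 1: Optimal function value rates for several values of $\xi$.

Since $d+1$ queries determine $f$, Theorem 1 gives the complexity at every accuracy. Let $\mathsf T_l(\epsilon,d)$ be the least $t\ge1$ with $\mathcal E_l(t,d)\le\epsilon$.

**Corollary 2.** *Let $t_*=d^{1/(2\xi+2)}$ and $\epsilon_*=t_*^{-\beta}$. Uniformly in $d\ge1$ and $0<\epsilon\le1$,*

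$$\mathsf T_l(\epsilon,d)=\begin{cases}\Theta\big(\min\{\epsilon^{-1/\beta},\,d\}\big)&\text{if }\xi<-1/2,\\[2pt] \Theta\big(\min\{\epsilon^{-1/\beta},\ t_*\log^{\frac{2\xi+1}{2\xi+2}}(e+\epsilon_*/\epsilon),\ d\}\big)&\text{if }\xi>-1/2.\end{cases}$$

*If $\xi=-1/2$, the first expression is an upper bound, and it is a lower bound once $d$ is replaced by $d/\log^9(2d)$.*

The lower bound has three steps.

1. For a matrix with a smooth density $p$, the projector $Q$ onto any adaptive queries satisfies $\mathbb E\operatorname{tr}(Q\nabla\log p)=0$. If $\nabla\log p$ is large and positive on the bottom eigenvectors and small elsewhere, the queries must miss those eigenvectors.
2. For independent eigenvalues, $\nabla\log p$ is large everywhere, because $p$ has a Vandermonde determinant in its denominator. We select $O(t)$ eigenvalues that imitate a circular orthogonal ensemble and reveal the rest of the matrix. The repulsion between the selected eigenvalues nearly cancels the Vandermonde.
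3. If $\xi>-1/2$, the sample lacks $O(1+K)$ of the small eigenvalues that this selection needs. Inserting them changes the measure by a factor $e^{O(1+K)}$.

The idea of integrating by parts over the matrices consistent with a transcript is used for Wishart matrices in [Dor+26]. The selection in step 2 is a form of the soft local time coupling of [PT15].

## 5 Conclusion

We have determined the average case complexity of (OPT) over all gradient methods. The exponent $\xi=-1/2$ of the Marchenko-Pastur law separates two regimes. Below it, adaptivity and randomization gain only a constant factor before $t$ is proportional to $d$. Above it, adaptivity begins to help at $t\asymp d^{1/(2\xi+2)}$, and the Krylov method has optimal query complexity up to a constant factor.

Two questions remain open. We do not know whether (1) holds up to $t=cd$ when $\xi=-1/2$, and we have not identified the constant multiplying $K$. Our results assume exact arithmetic.

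## A Proofs of Section 3

*Proof of Proposition 3.1.* Rescale so that $L=1$. Put $s=t\sqrt\lambda$, $s_i=t\sqrt{\lambda_i}$ and $D=dt^{-\gamma-1}$. Let $P$ be a residual polynomial of degree at most $t/2$, possibly depending on the eigenvalues. Averaging over $x^\star$ bounds the error of the Krylov method by

$$t^{-2l}d^{-1}\,\mathbb EX(P)=t^{-\beta}D^{-1}\,\mathbb EX(P),\qquad X(P)=\sum_is_i^{2l}P(\lambda_i)^2 .$$

Assumption 1 gives $\mathbb E\#\{i:s_i\le u\}\le CDu^{\gamma+1}$ for all $u>0$. Fix an integer $k_0\ge l+\gamma+2$. Summing over dyadic intervals, we get for every $R>0$

$$\mathbb E\sum_is_i^{2l}\min(1,R/s_i)^{2k_0}\le CDR^{\beta}. \tag{2}$$

For an integer $k\ge1$, let $m=\lfloor t/(4k)\rfloor$ and define

$$G_k(\sin^2\varphi)=\Big(\frac{\sin(2m+1)\varphi}{(2m+1)\sin\varphi}\Big)^k .$$

This is a residual polynomial of degree at most $t/4$, and $|G_k(\lambda)|\le\min(1,4k/s)^k$ on $[0,1]$. By (2), $\mathbb EX(G_{k_0})\le CD$. This proves the last claim, and the first one when $K$ is bounded. The terms of $X(G_{k_0})$ are independent and bounded, so also $\mathbb EX(G_{k_0})^2\le C(D+D^2)$.

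Now let $\gamma>0$ and let $K$ be large. Then $D=K^{-\gamma}$ and $K\le t$. As in [AL86], we place roots on the small eigenvalues. For a small constant $a\in(0,1)$, set

$$k=\lfloor aK\rfloor,\qquad R=8k,\qquad V=\sum_{i:\,s_i\le R}\big(1+\log(R/s_i)\big).$$

Independence and a dyadic sum, which converges because $\gamma>0$, give

$$\mathbb Ee^V\le\exp\big(d\,\mathbb E[eR/s_1;\ s_1\le R]\big)\le\exp(CDR^{\gamma+1})\le\exp(Ca^\gamma k).$$

Hence $\mathbb P(V>k/8)\le e^{-k/16}$ if $a$ is small enough.

On $\{V\le k/8\}$, take $P=G_k\prod_{s_i\le R}(1-\lambda/\lambda_i)$. Its degree is at most $t/4+k/8\le t/2$, and it vanishes at every eigenvalue with $s_i\le R$. For $s>R$ and $k\ge2k_0$,

$$|P(\lambda)|\le2^{-k}(R/s)^k\,(s/R)^{k/4}e^{k/4}\le e^{-k/3}(R/s)^{k_0}.$$

On $\{V>k/8\}$, take $P=G_{k_0}$. By (2) and Cauchy-Schwarz,

$$\mathbb EX(P)\le CDR^\beta e^{-2k/3}+C\sqrt D\,e^{-k/32}\le CDe^{-cK}.\qquad\square$$

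## B The hidden block

In this appendix all constants are absolute, and $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable. We use the following classical facts.

**(F1)** Marginals of log-concave functions are log-concave [Pré73]. A real variable $X$ with a log-concave density satisfies $\|X\|_p\le C_p\|X\|_1$ [Bor74] and $\mathbb P(X\ge\mathbb EX)\ge1/e$ [LV07].

**(F2)** If $Y$ has density $e^{-V}$ on an open convex set and $\nabla^2V\succ0$, then $\operatorname{Var}\langle a,Y\rangle\le\mathbb E[a^\top(\nabla^2V)^{-1}a]$ [BL76].

**(F3)** If each of finitely many reals $u_i$ is at distance at least $\Delta_i>0$ from the others, then [MV74]

$$\Big|\sum_{i\ne j}\frac{a_ib_j}{u_i-u_j}\Big|\le\frac{3\pi}2\Big(\sum_i\frac{a_i^2}{\Delta_i}\Big)^{1/2}\Big(\sum_j\frac{b_j^2}{\Delta_j}\Big)^{1/2}.$$

**(F4)** (Weyl's formula.) If a real symmetric matrix has Haar eigenvectors, independent of its ordered eigenvalues, and the latter have density $h(x)$, then the matrix has density proportional to $h(x)/\prod_{i<j}(x_j-x_i)$.

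### B.1 Two lemmas

**Lemma 3.** *Let $W$ be a random symmetric matrix with a compactly supported $C^1$ density $p$. Let $v_1,\dots,v_k$ be orthonormal, where $v_j$ is a measurable function of $Wv_1,\dots,Wv_{j-1}$, and let $Q=\sum_jv_jv_j^\top$. Then $\mathbb E\operatorname{tr}(Q\nabla\log p(W))=0$.*

*Proof.* We show by induction on $j$ that $\int v_j^\top\nabla p(W)v_j\,dW=0$ for every compactly supported $C^1$ function $p$, in every dimension. For $j=1$ the integrand is a derivative in a fixed direction.

For $j>1$, write $W=\begin{pmatrix}a&b^\top\\ b&W'\end{pmatrix}$ in a fixed orthonormal basis starting with $v_1$. For fixed $(a,b)$, the vectors $v_2,\dots,v_j$ are adaptive queries to $W'$. The integral over $W'$ vanishes by the induction hypothesis applied to $p(a,b,\cdot)$. Fubini's theorem concludes. $\square$

Next, let $0=Y_0<Y_1<\dots<Y_{N-1}<N$ have density

$$w(Y)\ \propto\prod_{0\le i<j<N}\sin\frac{\pi(Y_j-Y_i)}N,$$

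and set $Y_{j+N}=Y_j+N$ for $j\in\mathbb Z$. This is the circular orthogonal ensemble seen from one of its points. For $i\ne j$, put

$$R_{ij}=\frac1{Y_i-Y_j}-\frac1{i-j}.$$

Sharper rigidity estimates are known for its counting function [NV21]. We prove the form we need.

**Lemma 4.** *For $r=|i-j|\ge1$ and $p\ge1$, uniformly in $N$,*

$$\|Y_i-Y_j-(i-j)\|_p\le C_p\log(2r),\qquad \|(Y_i-Y_j)^{-1}\|_{7/4}\le\frac Cr,\qquad \|R_{ij}\|_{3/2}\le\frac{C\log(2r)}{r^2}.$$

*Moreover $\partial_i\log w=\sum_{j\in\mathbb Z\setminus\{i\}}R_{ij}$ for $0<i<N$.*

*Proof.* The law of the $N$ gaps is invariant under cyclic shifts. So $Y_{i+r}-Y_i$ has the law of $Y_r$, and $\mathbb EY_r=r$.

The function $V=-\log w$ satisfies

$$v^\top\nabla^2V\,v\ge\sum_{0\le i<j<N}\frac{(v_j-v_i)^2}{(Y_j-Y_i)^2},\qquad v_0=0.$$

In particular $w$ is log-concave, and $\mathbb EY_r^2\le Cr^2$ by (F1). Cauchy-Schwarz and (F2) then give

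$$\operatorname{Var}\sum_{0\le i<j<N}a_{ij}(Y_j-Y_i)\le C\sum_{i<j}a_{ij}^2(j-i)^2 .$$

Consequently, the averages of $Y$ over two adjacent integer intervals of comparable lengths differ by a variable of bounded variance. For $r<N$, partition $\{0,\dots,r\}$ into $O(\log 2r)$ consecutive intervals, with singletons at both ends and with neighbors of comparable lengths. The triangle inequality gives $\|Y_r-r\|_2\le C\log(2r)$. Periodicity extends this to all $r$, and (F1) to all $p$.

The function $w/Y_1$ is also log-concave, since $\sin u/u$ is log-concave on $(0,\pi)$. So $Y_1$ has density $u\,k(u)$ with $k$ log-concave. By (F1) and Markov's inequality, $\mathbb P(1\le Y_1\le6)\ge1/5$. Hence $k(u_1)\ge1/100$ for some $u_1\in[1,6]$.

If $u\le1/2$ and $k(u)\ge1$, then $k\ge k(u)^{1/3}/100$ on the middle third of $[u,u_1]$. Since $\int uk(u)\,du=1$, this forces $k(u)\le C$. Thus $\mathbb EY_1^{-7/4}\le C$. Jensen's inequality, applied to the average of $r$ gaps, gives the second estimate. The third follows from the first two by Hölder's inequality.

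Finally, $\partial_i\log w=\frac\pi N\sum_{0\le j<N,\,j\ne i}\cot\frac{\pi(Y_i-Y_j)}N$. By the partial fraction expansion of the cotangent, this is the symmetric sum of $1/(Y_i-Y_j)$ over $j\in\mathbb Z\setminus\{i\}$. The symmetric sum of $1/(i-j)$ is zero. $\square$

### B.2 Construction

The parameters are:

- integers $M,n_0,n$, with $M$ large and $2M\le n_0\le n$, and the index set $I=\{M,\dots,n\}$;
- a positive integrable function $\rho$ on $(0,2n]$, and numbers $0<\rho_i\le\inf_{[i/3,2i]}\rho$ for $i\in I$;
- widths $\delta_i\in(0,1/2]$ such that

$$\delta_i/\delta_j\le\max(i/j,\,j/i)^{1/100}\qquad(i,j\in I). \tag{3}$$

Set $\mu_i=\rho_i\delta_i^4/10$.

**Target positions.** Let $\kappa$ be the continuous piecewise linear cutoff equal to $1$ on $[3/4,5/4]$ and to $0$ outside $(1/2,3/2)$. With $N=2n$, draw $Y$ with density proportional to $w(Y)\prod_{i\in I}\kappa(Y_i/i)$.

Lemma 4 gives $\mathbb P_w(|Y_i-i|\ge i/4)\le Ci^{-2}$. For large $M$ the normalizing constant is therefore at least $1/2$. So the estimates of Lemma 4 remain valid for this law, with larger constants.

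**Selected points.** Let $\chi\le5$ be a smooth probability density supported in $[-1/4,1/4]$. Draw independent $\omega_i\sim\chi$ and put

$$T_i=(1-\delta_i)Y_i+\delta_ii,\qquad s_i=T_i+\delta_i\omega_i,\qquad \chi_i(u)=\delta_i^{-1}\chi\big((u-T_i)/\delta_i\big).$$

We have

$$T_{i+1}-T_i=(1-\delta_{i+1})(Y_{i+1}-Y_i)+\delta_{i+1}+(\delta_{i+1}-\delta_i)(i-Y_i).$$

Here $|i-Y_i|\le i/2$, and $|\delta_{i+1}-\delta_i|\le\min(\delta_i,\delta_{i+1})/(100i)$ by (3). It follows that, for all values of the $\omega_i$ in $[-1/4,1/4]$,

$$\frac i3\le s_i\le2i,\qquad s_j-s_i\ge\frac{Y_j-Y_i}2+\frac{\max(\delta_i,\delta_j)}3\quad(i<j). \tag{4}$$

In particular the $\chi_i$ have disjoint supports, and $\sum_i\mu_i\chi_i\le\rho/2$.

**Other points.** Draw independent standard exponential variables $\theta_i$, and let

$$\bar\theta_i=\min(\theta_i,\mu_i),\qquad F=\{i\in I:\ i>n_0,\ \theta_i>\mu_i\},\qquad J=I\setminus F.$$

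Given $(Y,\theta)$, and independently of $\omega$, let $\Xi$ be a Poisson process with intensity $\rho-\sum_i\bar\theta_i\chi_i$. With an independent Haar matrix $O$ of size $|J|$, define

$$\Gamma=\Xi\cup\{s_i:i\in J\},\qquad W=O\operatorname{diag}(s_i^2/M^2)_{i\in J}\,O^\top,\qquad \mathcal G=(\Xi,\theta).$$

The data $\mathcal G$, which determine $J$, will be revealed to the method. We first compare $\Gamma$ with a Poisson process.

**Lemma 5.** *Let $\Gamma_0$ be a Poisson process with intensity $\rho$, and let*

$$\Psi=\sum_{i=M}^{n_0}\psi(\mu_i),\qquad\psi(\mu)=(1+\mu)e^{-\mu}\log(1+1/\mu).$$

*If $0\le\Phi\le1$ is measurable and $\mathbb E\Phi(\Gamma)\ge0.9$, then $\mathbb E\Phi(\Gamma_0)\ge0.4\,e^{-2\Psi}$.*

*Proof.* Condition on $Y$. We can realize $\Xi$ as a Poisson process with intensity $\rho-\sum_i\mu_i\chi_i$, together with $N_i'$ independent samples from each $\chi_i$. Given $\theta$, the count $N_i'$ is Poisson with mean $\mu_i-\bar\theta_i$.

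Viewing $\theta_i$ as the first arrival of a unit rate process shows that $N_i=N_i'+\mathbf 1\{\theta_i\le\mu_i\}$ is Poisson with mean $\mu_i$. Using $N_i$ samples from each $\chi_i$ therefore produces $\Gamma_0$. The set $\Gamma$ uses $\tilde N_i$ samples, where $\tilde N_i=\max(N_i,1)$ for $i\le n_0$ and $\tilde N_i=N_i$ otherwise.

The likelihood ratio of $\tilde N$ with respect to $(N_i)$, evaluated at $\tilde N$, is $e^Z$ with

$$Z=\sum_{i=M}^{n_0}\mathbf 1\{\tilde N_i=1\}\log(1+1/\mu_i),\qquad \mathbb EZ=\Psi.$$

By Markov's inequality, $\mathbb E\Phi(\Gamma_0)\ge\mathbb E[\Phi(\Gamma)e^{-Z}]\ge(0.9-0.5)e^{-2\Psi}$. $\square$

### B.3 Adaptive queries miss the bottom of the spectrum

For $k\ge1$ and $\eta\in(0,1)$, consider the conditions

$$k\le\eta n,\qquad \sum_{i\in I}\frac{\sqrt{\delta_i}}i\le\eta,\qquad \Big(\sum_{i\in I}\frac1{\delta_i}\Big)\sum_{n_0<j\le n}\frac{e^{-\mu_j}}{j^2\delta_j}\le\eta^2. \tag{5}$$

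**Proposition B.1.** *Assume (5). Suppose a randomized algorithm knows $\mathcal G$ and computes $k$ adaptive products with $W$. The orthogonal projector $Q$ onto the span of its queries satisfies*

$$\mathbb E\operatorname{tr}(QW^{-1})\le o_M(1)+CM\sqrt\eta,$$

*where $o_M(1)$ depends only on $M$ and tends to $0$ as $M\to\infty$.*

*Proof.* Fix the seed. By enlarging the span, we may assume there are $\min(k,|J|)$ orthonormal queries. Let $u_i$ be the eigenvector attached to $s_i$ and let $q_i=u_i^\top Qu_i$. Then $0\le q_i\le1$ and $\sum_iq_i\le k$.

**Step 1: an identity.** The total intensity of $\Xi$ does not depend on $Y$. So the density of $Y$ given $\mathcal G$ is

$$\varpi(Y)\ \propto\ w(Y)\prod_{i\in I}\kappa(Y_i/i)\prod_{u\in\Xi}\Big(\rho(u)-\sum_i\bar\theta_i\chi_i(u)\Big).$$

Extended by zero, it is Lipschitz with compact support. For $i\in I$, we have $\partial_i\log\varpi=\sum_{j\ne i}R_{ij}+A_i+B_i$, where

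$$A_i=\frac{\kappa'(Y_i/i)}{i\,\kappa(Y_i/i)},\qquad B_i=(1-\delta_i)\sum_{u\in\Xi}\frac{\bar\theta_i\chi_i'(u)}{\rho(u)-\bar\theta_i\chi_i(u)} .$$

Given $\mathcal G$, the vector $s=(s_i)_{i\in J}$ has density $h(s)=\int\varpi(Y)\prod_{i\in J}\chi_i(s_i)\,dY$. Integration by parts in $Y_i$ gives

$$\partial_i\log h(s)=(1-\delta_i)^{-1}\,\mathbb E[\partial_i\log\varpi\mid s,\mathcal G].$$

By (F4), the conditional density of $M^2W$ is proportional to

$$\frac{h(s)}{\prod_is_i\ \prod_{i<j}(s_j^2-s_i^2)} .$$

By (4), it is smooth and compactly supported among positive definite matrices with simple spectrum. We apply Lemma 3 to it, noting that differentiation in the eigenvalue $s_i^2$ is $(2s_i)^{-1}\partial_{s_i}$. Since $q_i$ is independent of $Y$ given $(s,\mathcal G)$, we obtain

$$\mathbb E\sum_{i\in J}\frac{q_i}{s_i}\Sigma_i=0,\qquad \Sigma_i=\frac{\sum_{j\ne i}R_{ij}+A_i+B_i}{1-\delta_i}-\frac1{s_i}-\sum_{j\in J\setminus\{i\}}\Big(\frac1{s_i-s_j}+\frac1{s_i+s_j}\Big). \tag{6}$$

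All terms are integrable by the estimates below.

**Step 2: decomposition.** Put

$$\alpha_i=\sum_{|j|<M}\frac1{i-j},\qquad \alpha_i'=\sum_{|j|\le n,\ j\ne i}\frac1{i-j}=\sum_{r=n-i+1}^{n+i}\frac1r .$$

Then $\sum_{j\in I\setminus\{i\}}\big(\frac1{i-j}+\frac1{i+j}\big)=\alpha_i'-\alpha_i-\frac1{2i}$. Therefore

$$\Sigma_i=\alpha_i-\alpha_i'+X_i^{\rm low}+X_i^{\rm top}+X_i^{\rm bulk}+\sum_{j\in F}\frac{2s_i}{s_i^2-s_j^2},$$

where

$$X_i^{\rm low}=\sum_{j<M}R_{ij}+\frac1{2i}-\frac1{s_i}+\sum_{j\in I\setminus\{i\}}\Big(\frac1{i+j}-\frac1{s_i+s_j}\Big),\qquad X_i^{\rm top}=\sum_{j>n}R_{ij},$$

$$X_i^{\rm bulk}=\frac{\delta_i\sum_{j\ne i}R_{ij}+A_i+B_i}{1-\delta_i}+\sum_{j\in I\setminus\{i\}}\Big(\frac1{Y_i-Y_j}-\frac1{s_i-s_j}\Big).$$

We have $\alpha_i\ge M/i\ge M/(3s_i)$. Multiply (6) by $M$, keep half of $\alpha_i$, and use the other half against $X_i^{\rm low}$. This gives

$$\begin{aligned}\tfrac16\,\mathbb E\operatorname{tr}(QW^{-1})\le{}&3\sum_{i\in I}\frac Mi\,\mathbb E\Big[\big(|X_i^{\rm low}|-\tfrac{\alpha_i}2\big)_++|X_i^{\rm top}|+|X_i^{\rm bulk}|\Big]\\&+3M\,\mathbb E\sum_{i\in J}\frac{q_i\alpha_i'}i+2M\,\mathbb E\Big|\sum_{i\in J,\,j\in F}\frac{q_i}{s_i^2-s_j^2}\Big|.\end{aligned} \tag{7}$$

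**Step 3: the lower edge.** Let $r=i-M+1$. Lemma 4 gives $\|s_j-j\|_{3/2}\le C\log(2j)$. Together with (4), this bounds the $L^{3/2}$ norm of the last sum in $X_i^{\rm low}$ by

$$C\sum_{j\ge1}\frac{\log(2i)+\log(2j)}{(i+j)^2}\le\frac{C\log(2i)}i .$$

Hence $\|X_i^{\rm low}\|_{3/2}\le C\log(2r)/r$. From $(x-a)_+\le x^{3/2}a^{-1/2}$ we get

$$\sum_{i\in I}\frac Mi\,\mathbb E\big(|X_i^{\rm low}|-\tfrac{\alpha_i}2\big)_+\le C\sum_{r\ge1}\Big(\frac{\log 2r}r\Big)^{3/2}\frac{M}{i\sqrt{\alpha_i}},\qquad i=M+r-1.$$

The last factor is at most $1$. For fixed $r$ it tends to $0$ as $M\to\infty$, because $\alpha_i=\sum_{u=r}^{r+2M-2}1/u$. By dominated convergence the sum is $o_M(1)$.

**Step 4: the upper edge.** Lemma 4 gives $\mathbb E|X_i^{\rm top}|\le C\log(2n)/(n+1-i)$. Since $n\ge1/\eta$,

$$\sum_{i\in I}\frac{\mathbb E|X_i^{\rm top}|}i\le\frac{C\log^2(2n)}n\le C\sqrt\eta .$$

Separating the cases $i\le n/2$ and $i>n/2$ shows that $\alpha_i'/i\le C\big(n(n+1-i)\big)^{-1/2}$. As $q_i\le1$ and $\sum_iq_i\le k$, we get $\sum_iq_i\alpha_i'/i\le C\sqrt{k/n}\le C\sqrt\eta$.

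**Step 5: the bulk.** By Lemma 4, $\mathbb E|\sum_{j\ne i}R_{ij}|\le C$. The denominator of $A_i$ cancels against the density of $Y$, so

$$\mathbb E|A_i|\le\frac8i\,\mathbb P_w(|Y_i-i|\ge i/4)\le Ci^{-3}.$$

Given $(Y,\theta)$, the Poisson sum $B_i$ has mean $(1-\delta_i)\bar\theta_i\int\chi_i'=0$. Its conditional variance is at most $2\bar\theta_i^2\rho_i^{-1}\int(\chi_i')^2=C\bar\theta_i^2/(\rho_i\delta_i^3)$. Since $\mathbb E\bar\theta_i^2\le\mu_i$, we get $\mathbb E|B_i|\le C\sqrt{\delta_i}$.

For the remaining sum, write $s_i-Y_i=\delta_iz_i$ with $z_i=i-Y_i+\omega_i$, and let $r=|i-j|$. Lemma 4 gives

$$\|\delta_iz_i-\delta_jz_j\|_7\le C\delta_i\log(2r)+C|\delta_i-\delta_j|\log(2j)\le C\delta_ir^{1/8}.$$

The last step uses (3). If $r\le i/2$, then $|\delta_i-\delta_j|\le2\delta_ir/i$ and $(r/i)\log(2j)\le C\log(2r)$. If $r>i/2$, then $j\le3r$ and $\delta_j\le\delta_i(2r)^{1/100}$.

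By (4), $|s_i-s_j|\ge c\sqrt{\delta_i|Y_i-Y_j|}$. Hölder's inequality with exponents $7$ and $7/6$ yields

$$\mathbb E\Big|\frac1{Y_i-Y_j}-\frac1{s_i-s_j}\Big|\le\frac C{\sqrt{\delta_i}}\,\|\delta_iz_i-\delta_jz_j\|_7\,\|(Y_i-Y_j)^{-1}\|_{7/4}^{3/2}\le C\sqrt{\delta_i}\,r^{-11/8}.$$

This is summable in $j$, so $\mathbb E|X_i^{\rm bulk}|\le C\sqrt{\delta_i}+Ci^{-3}$. By (5), the bulk contributes at most $CM\eta+CM^{-2}$ to (7).

**Step 6: the omitted indices.** We have $\frac1{s_i^2-s_j^2}=\frac1{2s_j}\big(\frac1{s_i-s_j}-\frac1{s_i+s_j}\big)$. By (4), we may apply (F3) to the points $\pm s_j$ with $\Delta_j=\delta_j/3$. This gives

$$\Big|\sum_{i\in J,\,j\in F}\frac{q_i}{s_i^2-s_j^2}\Big|\le C\Big(\sum_{i\in I}\frac1{\delta_i}\Big)^{1/2}\Big(\sum_{j\in F}\frac1{j^2\delta_j}\Big)^{1/2}.$$

Since $\mathbb P(j\in F)=e^{-\mu_j}$ for $j>n_0$, the expectation is at most $C\eta$ by Jensen's inequality and (5). Substituting Steps 3 to 6 into (7) completes the proof. $\square$

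**Proposition B.2.** *There are absolute constants $M,\eta,c_0>0$ with the following property. Assume (5) with $k=t+1$, and let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^{J}$. Any randomized method that knows $\mathcal G$, queries $x\mapsto W(x-\zeta)$ at $t$ points and outputs $\hat\zeta$ satisfies*

$$\mathbb P(\|\hat\zeta-\zeta\|\ge c_0)\ge0.95 .$$

*Proof.* Choose $M$ large and then $\eta$ small, so that the bound in Proposition B.1 is at most $10^{-9}$. Let $g$ be another independent standard Gaussian vector, and set

$$y=W^{-1}g,\qquad\sigma=10^{-3}M^{-1/2},\qquad\zeta'=\zeta+\sigma y .$$

By (4), $\mathbb E\|y\|^2\le162M$ and $\mathbb E[g^\top W^{-1}g]\le18M$. Shifting a standard Gaussian by a vector $v$ changes its law by at most $\|v\|/2$ in total variation. So the laws of $(\mathcal G,W,\zeta)$ and $(\mathcal G,W,\zeta')$ differ by at most $0.01$.

Run the method with solution $\zeta'$. The answer to a query $x$ is $W(x-\zeta)-\sigma g$. An algorithm holding $(\zeta,g)$ as part of its seed computes this with one product. Let it make a last product with $\hat\zeta-\zeta$, and let $Q$ be its projector. Then

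$$\|\hat\zeta-\zeta'\|^2\ge\sigma^2\big(\|y\|^2-\|Qy\|^2\big),\qquad\|Qy\|^2\le\operatorname{tr}(QW^{-1})\;g^\top W^{-1}g .$$

Markov's inequality, applied to each factor, gives $\|Qy\|^2\le10^{-7}\cdot1800M\le M/1024$ with probability at least $0.98$.

The indices $M,\dots,2M$ belong to $J$ and have $s_i\le4M$. So $4^4\|y\|^2$ dominates a chi-square variable with $M+1$ degrees of freedom. For large $M$, this gives $\|y\|^2\ge M/512$ with probability at least $0.99$. The claim follows with $c_0=1/32000$. $\square$

## C Proofs of Section 4

*Proof of Theorem 1.* The upper bound is Proposition 3.1. For the lower bound, fix a $t$-query method and write $v=\hat x-x^\star$. Take $M,\eta,c_0$ from Proposition B.2.

Let $n=C_0t$, where the integer $C_0$ is large and depends only on $\nu$. In particular, $t+1\le\eta n$ and $\lfloor\sqrt n\rfloor\ge2M$. Once $C_0$ is fixed, a small constant $c$ in the range of $t$ makes $d/n$ as large as needed, and at least $100$. Set

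$$\lambda(s)=\lambda_0\Big(\frac s{2n}\Big)^2\quad(0<s\le2n),\qquad D=dn^{-\gamma-1}.$$

**Step 1: marking eigenvalues.** Extend $\lambda_1,\dots,\lambda_d$ to an infinite i.i.d. sequence, and let $m$ be an independent Poisson variable with mean $d/100$. Each index $i\le m$ with $\lambda_i=\lambda(s)\le\lambda_0$ is marked independently with probability $\min(1,s^{2l}/D)$. The marked values of $s$ form a Poisson process $\Gamma_0$. By Assumption 1, its intensity satisfies

$$\rho(s)\ge c_1s^\gamma\min(D,s^{2l}),\qquad\int\rho\le d/100 .$$

In Appendix B we may thus take $\rho_i=c_2i^\gamma\min(D,i^2)$, where $c_2>0$ depends only on $\nu$.

The unmarked values among the first $m$ form a Poisson process independent of $\Gamma_0$. So, given $\Gamma_0$ with $|\Gamma_0|\le d/2$, the event $\{m\le d\}$ has probability at least $1/2$. Given this event as well, the unmarked eigenvalues of $H$ have a law $\mathcal L_{|\Gamma_0|}$ that depends on $\Gamma_0$ only through its size.

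For a finite set $S\subset(0,2n]$ with $|S|\le d/2$, consider (OPT) with the spectrum $\lambda(S)$ completed by a sample from $\mathcal L_{|S|}$. Let $\Pi$ be the projector onto the eigenvectors attached to $S$, and put

$$\Phi(S)=\mathbb P\big(d\,\|\Pi v\|^2\ge c_0^2\big).$$

For larger sets, put $\Phi(S)=0$.

Given the instance and the seed, an eigenvalue $\lambda$ is marked with probability at most $(4n^2\lambda/\lambda_0)^l/D$. Expanding $v$ in the eigenbasis gives

$$\mathbb E[v^\top H^lv]\ge cn^{-2l}D\;\mathbb E\big[\|\Pi v\|^2;\ m\le d\big]\ge c'n^{-\beta}\,\mathbb E\Phi(\Gamma_0), \tag{8}$$

where $\Pi$ projects onto the marked eigenvectors.

**Step 2: embedding the block.** Suppose $n_0$ and the $\delta_i$ satisfy (3) and (5), and construct $(\Gamma,W,\mathcal G)$ as in Appendix B. Since $\mathbb E|\Gamma|\le n+d/100$, we have $|\Gamma|\le d/2$ with probability at least $0.96$. This event is determined by $\mathcal G$.

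On this event, let $H'$ be the diagonal matrix holding $\lambda(\Xi)$ and a sample from $\mathcal L_{|\Gamma|}$. It can be generated from $\mathcal G$ alone, because $|\Gamma|=|\Xi|+|J|$. With an independent Haar matrix $\tilde U$ and an independent standard Gaussian vector $\tilde\zeta$, put

$$H=\tilde U\big(\lambda(M)\,W\oplus H'\big)\tilde U^\top,\qquad x^\star=d^{-1/2}\,\tilde U(\zeta,\tilde\zeta).$$

Given $\Gamma$, this is the instance that defines $\Phi(\Gamma)$.

A simulator knowing $\mathcal G,H',\tilde U,\tilde\zeta$ answers each gradient query with one query to $x\mapsto W(x-\zeta)$. It outputs the first block $\hat\zeta$ of $\sqrt d\,\tilde U^\top\hat x$, and then $\|\hat\zeta-\zeta\|^2\le d\|\Pi v\|^2$. If $|\Gamma|>d/2$, it outputs $0$.

Proposition B.2 gives $\mathbb E\Phi(\Gamma)\ge0.9$. By Lemma 5 and (8),

$$\mathbb E[v^\top H^lv]\ge c\,t^{-\beta}e^{-2\Psi}.$$

**Step 3: choice of the widths.** It remains to satisfy (3) and (5) with $\Psi\le C(1+K)$. Let $a=\min(|\gamma|/8,1/100)$, and note that $\psi$ is decreasing.

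In each case below, (3) holds by definition, and summation of powers gives $\sum_i\sqrt{\delta_i}/i\le C_\xi\sqrt\delta$. We fix $\delta\le1/2$, depending only on $\xi$, so that this is at most $\eta$. The last condition in (5) holds trivially when $n_0=n$.

*Case $\gamma>0$.* Let $K_1=\max(1,D^{-1/\gamma})$, so that $K_1\le C(1+K)$ and $\rho_i\ge c_2(i/K_1)^\gamma$. Take

$$n_0=n,\qquad\delta_i=\delta\min(i/K_1,\,K_1/i)^a .$$

With $u=i/K_1$, we have $\mu_i\ge c\min(u^{2\gamma},u^{\gamma/2})$. Therefore

$$\Psi\le K_1\int_0^\infty\psi\big(c\min(u^{2\gamma},u^{\gamma/2})\big)\,du\le CK_1 .$$

*Case $\gamma=0$.* Here $D=d/n$. Take

$$n_0=n,\qquad\delta_i=\delta\max(i^{-1/100},\,\log^{-2}n).$$

Then $\mu_i\ge c\min(D\log^{-8}n,\ i)$. In the stated range of $t$, the ratio $D/\log^9n$ is as large as we wish. So $\mu_i\ge\min(2\log n,\ ci)$, and $\Psi\le C$.

*Case $-1<\gamma<0$.* Here $\rho_i=c_2\min\big(\frac dn(n/i)^{|\gamma|},\ i^{2-|\gamma|}\big)$. Take

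$$n_0=\lfloor\sqrt n\rfloor,\qquad\delta_i=\delta\min(i,\,n/i)^{-a}.$$

For $i\le n_0$ we have $\mu_i\ge ci^{|\gamma|/2}$, so $\Psi\le C$. For $i>n_0$ we have $\mu_i\ge c\Delta(n/i)^{|\gamma|/2}$, where $\Delta=\min(d/n,\ n^{1-|\gamma|})$. Also $\sum_i1/\delta_i\le Cn$. Hence

$$\Big(\sum_{i\in I}\frac1{\delta_i}\Big)\sum_{n_0<j\le n}\frac{e^{-\mu_j}}{j^2\delta_j}\le C\sup_{u\ge1}u^3e^{-c\Delta u^{|\gamma|/2}} .$$

These constants do not depend on $C_0$. The right side is at most $\eta^2$ once $C_0$ and $d/n$ are large enough. $\square$

*Proof of Corollary 2.* We always have $1\le\mathsf T_l\le d+1$, and $\mathcal E_l$ is nonincreasing in $t$. For $\xi\le-1/2$ the claims follow from (1) with $K=0$.

Let $\xi>-1/2$, so that $K=(t/t_*)^{(\gamma+1)/\gamma}$. Put $\ell=\log(e+\epsilon_*/\epsilon)$, and let $m$ be the minimum in the statement.

For the upper bound, take $t=\lceil Am\rceil$ with $A$ large. If $t>d$, there is nothing to prove. Otherwise Proposition 3.1 applies. If $m=\epsilon^{-1/\beta}$, the error is at most $CA^{-\beta}\epsilon\le\epsilon$. If $m=t_*\ell^{\gamma/(\gamma+1)}$, it is at most $\epsilon_*e^{-\ell}\le\epsilon$.

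For the lower bound, let $1\le t\le am$ with $a$ small, so that $K\le a\ell$. If $\epsilon\ge\epsilon_*$, then $\ell\le2$, and (1) gives $\mathcal E_l\ge ca^{-\beta}\epsilon$. If $\epsilon<\epsilon_*$, then $\epsilon_*\ge\epsilon e^\ell/4$, and (1) gives

$$\mathcal E_l\ge ca^{-\beta}\epsilon_*\ell^{-\beta}e^{-\ell/2}\ge c'a^{-\beta}\epsilon .$$

In both cases $\mathcal E_l>\epsilon$ when $a$ is small enough. $\square$
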